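# Identifying the Effect of Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persuasion rate depends on the joint distribution of two potential outcomes, and it is usually identified by assuming that the message turns nobody away. We replace this assumption with one that Bayesian learning implies: exposure does not lower a receiver's valuation of the action in expectation. Given demand curves with and without exposure, we characterize the identified set exactly, for arbitrary tastes and private information and any number of recorded message contents. The absence of backlash then becomes something that data can verify as well as refute. For example, the persuasion rate is point identified if the inverse demand curves after unforeseen good and bad news average to the control curve. We also derive closed-form bounds and allow exposure to be endogenous or unobserved.

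## 1. Introduction

The fear that an appeal may repel some of the people it is meant to win runs through the study of communication, from the wartime film experiments of Hovland, Lumsdaine and Sheffield (1949) to recent experiments on social media (Bail et al., 2018). Economists have approached persuasion along two routes. Theorists study receivers who learn by Bayes' rule (Kamenica and Gentzkow, 2011), while empirical researchers summarize their findings by a persuasion rate (DellaVigna and Kaplan, 2007; DellaVigna and Gentzkow, 2010). This paper determines what the rationality assumed by the first group implies for the rate measured by the second.

Jun and Lee (2023, JL hereafter) gave the persuasion rate a causal definition: the share who act when exposed, among those who would not act otherwise. Their main results rest on monotone treatment response (MTR), which rules out backlash. Much depends on this. If a randomized message raises take-up from 50% to 60%, the rate is 20% under MTR, but it can be anything from 20% to 100% without MTR. Moreover, Bayes' rule does not supply MTR. JL derive it from the premise that exposure never lowers a belief, but a source that never lowers a Bayesian's belief cannot raise it either.

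We assume instead that a receiver's valuation of the action does not fall *on average over what the source might say*. This covers Bayesian learning, JL's model of one-directional belief changes, and combinations of the two. The assumption has no force when take-up is seen at a single price. We therefore consider experiments that reveal a demand curve in each arm, either by randomizing prices (e.g., Bertrand et al., 2010) or by eliciting valuations (e.g., Chen and Yang, 2019). Nobody needs to be observed twice.

We have four findings.

First, we obtain the exact joint identified set of the persuasion rates of all recorded message contents. It is described by explicit inequalities between areas under the demand curves, and it requires no regularity condition beyond finite means.

Second, marginal distributions can *verify* that there is no backlash. When content is unforeseen, we give a necessary and sufficient condition: the area between the average treated inverse demand curve and the control curve must vanish at a suitable quantity. The condition holds in the standard model of public Bayesian persuasion, but the analyst need not assume that model. When the area is small but positive, backlash is correspondingly small. A practical lesson is that one can learn how many people good news persuades by adding an arm that receives bad news.

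Third, when content is not recorded, both sharp bounds have closed forms. The lower bound can exceed JL's formula, in which case the data prove that backlash occurs even though take-up does not fall.

Fourth, when exposure is endogenous, this lower bound remains sharp and does not require data on exposure.

Previous work on the persuasion rate mostly either imposes MTR (JL; Jun and Lee, 2026) or uses only what the marginals imply, possibly within covariate cells (JL, Theorem 3; Tian and Pearl, 2000; Ji, Lei and Spector, 2023; Kaji and Cao, 2025). Heckman, Smith and Clements (1997) and Frandsen and Lefgren (2021) study other restrictions on the joint distribution of potential outcomes. Lu (2016) and Augenblick and Rabin (2021) derive observable implications of Bayesian learning.

Our methods draw on several literatures. The form of the main theorem and the greedy construction in its proof follow Border (1991), Che, Kim and Mierendorff (2013), and Edmonds (1970). The verification result builds on the fact that the distribution of a sum can reveal that its terms are comonotone (Cheung, 2010). With unrecorded content and equal means, our problem is one of martingale transport (Strassen, 1965; Beiglböck and Juillet, 2016). The closest work there is Hobson and Klimmek (2015, Section 5). Under a dispersion condition on the marginals, they use the variational expression in our equation (7) to construct the martingale with the smallest mean absolute increment. We show that this expression is the sharp lower bound on a crossing probability, without that condition and without equal means. To our knowledge, the characterization with recorded contents and the criterion for verifying the absence of backlash are new.

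Section 2 defines the parameters. Section 3 contains the main results, and Section 4 treats the compliers. Section 5 discusses practice, Section 6 gives numerical examples, and Section 7 concludes. The appendices contain a microeconomic foundation, an extension to finitely many prices, and the proofs.

## 2. Background

Let $T\in\{0,1\}$ indicate exposure to a source. Let $W(t)$ be a receiver's valuation of the action, net of its prevailing price, when exposure is set to $t$. Her potential action is $Y(t)=1\{W(t)\ge0\}$. We write $W=W(T)$ and $Y=Y(T)$. If a surcharge $x$ is randomized after the exposure decision, she acts when $W\ge x$. A demand curve is therefore the same thing as a distribution of $W$.

Let $M\in\{1,\dots,K\}$ be the recorded content that the source has for the receiver, whether or not she is exposed. It might be the verdict of a product test, or the tone of the news in her market. The message may also contain any amount of unrecorded detail, and $K=1$ means that nothing is recorded. The population ranges over both receivers and realizations of the message. Let $\pi_k=\mathbb P(M=k)>0$, and let $\mathbb P_k$ and $\mathbb E_k$ condition on $M=k$.

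Put $y_{tk}=\mathbb P_k\{Y(t)=1\}$ and $\tau_k=y_{1k}-y_{0k}$, and assume $y_{0k}<1$. The shares who are persuaded and who are turned away by content $k$ are

$$a_k=\mathbb P_k\{Y(0)=0,Y(1)=1\},\qquad b_k=\mathbb P_k\{Y(0)=1,Y(1)=0\}=a_k-\tau_k .$$

The persuasion rates of content $k$ and of the source are

$$\theta_k=\frac{a_k}{1-y_{0k}},\qquad \theta=\mathbb P\{Y(1)=1\mid Y(0)=0\}=\frac{\sum_k\pi_ka_k}{\sum_k\pi_k(1-y_{0k})}. \tag{1}$$

MTR sets $b_k=0$, which gives JL's formula $\theta_k=\tau_k/(1-y_{0k})$. Without any restriction, the marginals imply only the Fréchet–Hoeffding bounds

$$a_k\in I_k:=\bigl[\max(0,\tau_k),\ \min(1-y_{0k},\,y_{1k})\bigr]. \tag{2}$$

Knowing the entire demand curves does not by itself shorten this interval.

## 3. Identification of the Persuasion Rate

### 3.1 The Key Assumptions

Let $V$ be the receiver's resistance to exposure, which she knows before seeing the message.

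**Assumption A (No Expected Decline).** $W(0)$ and $W(1)$ are integrable, and $\mathbb E\{W(1)\mid W(0),V\}\ge W(0)$ almost surely.

The expectation does not condition on $M$. Any given content may lower valuations, and it may move different receivers in opposite directions. Appendix A shows that Assumption A holds exactly when exposure can be represented as Bayesian learning plus a nonnegative shift in tastes. It is also implied by MTR imposed at every price.

The second assumption is JL's model of exposure, with a binary instrument $Z$.

**Assumption B (Exposure).** $T=1\{V\le e(Z)\}$, where $V$ is uniform on $[0,1]$ and $0\le e(0)<e(1)\le1$. The instrument $Z$ is independent of $(W(0),W(1),M,V)$.

### 3.2 The Sharp Persuasion Design

In this subsection $T=Z$. The data then consist of the distribution of $(M,W(0))$ and that of $(M,W(1))$, both with finite means. The identified set $\mathcal A$ is the set of vectors $(a_1,\dots,a_K)$ generated by joint distributions that have these marginals and satisfy Assumption A.

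Let $Q_{tk}$ be the inverse demand curve. It is the nonincreasing function on $(0,1)$ whose value at a uniform draw is distributed as $W(t)$ given $M=k$. It is nonnegative below $y_{tk}$ and negative above $y_{tk}$. Define

$$G_{tk}(u)=\int_0^uQ_{tk},\qquad H_{tk}(h,n)=\int_0^hQ_{tk}+\int_{y_{tk}}^{y_{tk}+n}Q_{tk}$$

for $0\le h\le y_{tk}$ and $0\le n\le1-y_{tk}$. Thus $H_{tk}(h,n)$ is the total valuation of the keenest $h$ among those who act and the keenest $n$ among those who do not.

#### 3.2.1 The Identified Set

**Theorem 1.** *The set $\mathcal A$ is compact and convex. Choose nonempty intervals $[l_k,r_k]\subseteq I_k$. For a Borel set $S\subseteq\mathbb R$, put*

$$s_k=\mathbb P_k\{W(0)\in S,\,Y(0)=0\},\qquad c_k=\mathbb P_k\{W(0)\in S,\,Y(0)=1\},$$

$$h_k=\min\bigl\{y_{1k},\ \min(s_k,r_k)+\min(c_k,\,y_{1k}-l_k)\bigr\}.$$

*Then $\mathcal A$ intersects $\prod_k[l_k,r_k]$ if and only if, for every $S$,*

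$$\mathbb E\bigl[W(0)1\{W(0)\in S\}\bigr]\le\sum_k\pi_kH_{1k}(h_k,\ s_k+c_k-h_k). \tag{3}$$

Different choices of intervals answer different questions. Setting $l_k=r_k$ decides whether a given vector belongs to $\mathcal A$. Setting $[l_k,r_k]=I_k$ gives all the testable implications of Assumption A; the right side of (3) is then $\sum_k\pi_kG_{1k}(s_k+c_k)$. Moving one endpoint of one interval until (3) fails gives a sharp bound on $\theta_k$.

To see why (3) is necessary, consider the receivers whose baseline valuation lies in $S$. Exposure cannot reduce their total valuation. After content $k$, at most $h_k$ of them can act, so the most they can hold is the right side of (3). The substance of the theorem is that there is no other restriction.

#### 3.2.2 Verifying the Absence of Backlash

Define the observable gap

$$\Gamma=\sum_k\pi_k\{G_{1k}(y_{0k})-G_{0k}(y_{0k})\}.$$

**Theorem 2.** *Suppose that Assumption A holds. Then $\Gamma\ge0$, and the following are true.*

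*(i) If $\Gamma=0$, then every persuasion rate is point identified, with $\theta_k=\max(0,\tau_k)/(1-y_{0k})$.*

*(ii) If, for each $k$, $W(1)$ has a density given $M=k$ that is bounded by $f_k$, then*

$$\sum_k\pi_k\,\frac{a_kb_k}{f_k}\le\Gamma. \tag{4}$$

When $\Gamma=0$, those who would act without exposure can keep their average valuation only by occupying the top ranks after every content. No content can then move people across the threshold in both directions. Conversely, $\Gamma=0$ in every Bayesian audience whose ranking is preserved by each content. A leading example is the model of Kolotilin et al. (2017), in which a valuation is the sum of a private taste and a common posterior mean.

Theorem 2 uses a single set $S$. To find exactly when verification is possible, we add a condition that can be checked in the control group.

**Assumption C (Unforeseen Content).** $M$ is independent of $W(0)$.

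Under Assumption C we drop $k$ from $y_{0k}$, $Q_{0k}$, $G_{0k}$ and $H_{0k}$. Let

$$\Delta(u)=\int_0^u\Bigl(\sum_k\pi_kQ_{1k}-Q_0\Bigr),$$

so that $\Gamma=\Delta(y_0)$. For $a\in I_k$, and with $x^+=\max(x,0)$, let

$$L_k(u,a)=G_{1k}(u)-H_{1k}(h,u-h),\qquad h=\min\{u,\ y_{1k},\ y_{1k}-a+(u-y_0)^+\}. \tag{5}$$

**Theorem 3.** *Suppose that Assumptions A and C hold.*

*(i) Let $a\in\prod_kI_k$. Some element of $\mathcal A$ is at least $a$ in every coordinate if and only if*

$$\sum_k\pi_kL_k(u,a_k)\le\Delta(u)\quad\text{for all }u\in[0,1]. \tag{6}$$

*In particular, the sharp upper bound on $a_k$ is the largest $a\in I_k$ with $\pi_kL_k(\cdot,a)\le\Delta$.*

*(ii) Suppose that $0<y_0\le y_{1k}<1$. Then $b_k=0$ throughout the identified set if and only if $\Delta(u)=0$ for some $u\in[y_0,y_{1k}]$.*

Part (ii) states precisely when the data deliver JL's formula without MTR being assumed. Under its hypotheses the interval (2) is never a single point.

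#### 3.2.3 Identification with Unrecorded Content

Let $K=1$ and drop the subscript $k$. Define

$$D(x)=\mathbb E\{W(1)-x\}^+-\mathbb E\{W(0)-x\}^+,$$

the area between the two demand curves above the surcharge $x$. Assumption A implies $D\ge0$, by Jensen's inequality.

**Theorem 4.** *Suppose that Assumption A holds and $K=1$. Then $\mathcal A=[\underline a,\overline a]$, where*

$$\underline a=\sup_{x,w>0}\frac{D(0)-D(x)-D(-w)+\tau w}{x+w}, \tag{7}$$

$$\overline a=\max\Bigl\{a\in I:\ \int_{y_1-a}^{y_0+a}|Q_1|\le D(0)\Bigr\}. \tag{8}$$

The lower bound yields a test of MTR. Suppose that $\tau\ge0$ and that the two mean valuations are equal, so that $D(-w)\to0$ as $w\to\infty$. Then $\underline a>\tau$ if and only if $D(0)-D(x)>\tau x$ for some $x>0$. In words, backlash must occur exactly when the effect on take-up, averaged over some range of surcharges $[0,x]$, exceeds the effect at the prevailing price.

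The upper bound has a welfare interpretation. For a Bayesian audience, $D(0)$ is the receivers' gain from the information. If the density of $W(1)$ is at most $f$, then (8) implies $a^2+b^2\le2fD(0)$.

### 3.3 The Fuzzy Persuasion Design

We now allow $T\neq Z$ and use the counterparts of JL's three data scenarios:

- *Full observability:* the distribution of $(M,W,T,Z)$ is known.
- *Two marginals:* the distribution of $(M,W,Z)$ and the rates $e(0),e(1)$ are known.
- *Unobserved exposure:* only the distribution of $(M,W,Z)$ is known.

Let $\mathcal C=\{e(0)<V\le e(1)\}$ be the event of being a complier. As in Imbens and Rubin (1997), full observability identifies both marginals for the compliers. Indeed,

$$\mathbb P\{(M,W(1))\in\cdot\,,\mathcal C\}=\mathbb P\{(M,W)\in\cdot\,,T=1\mid Z=1\}-\mathbb P\{(M,W)\in\cdot\,,T=1\mid Z=0\},$$

and the formula for $W(0)$ uses $T=0$ and reverses the values of $Z$. Let $[\alpha_k^L,\alpha_k^U]$ be the range of $\mathbb P_k\{Y(0)=0,Y(1)=1,\mathcal C\}$ obtained by applying Theorem 1 to the compliers.

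**Theorem 5.** *Suppose that Assumptions A and B hold and that $\mathbb P_k(Y=0,T=0\mid Z=0)>0$.*

*(i) Under full observability, the sharp lower bound on $\theta_k$ is $\alpha_k^L/\mathbb P_k(Y=0\mid Z=0)$. The sharp upper bound is*

$$\sup_\psi\ \frac{\alpha_k^U+\mathbb P_k(Y=0,T=0\mid Z=1)+\mathbb E_k(TY\psi\mid Z=0)}{\mathbb P_k(Y=0,T=0\mid Z=0)+\mathbb E_k(T\psi\mid Z=0)},$$

*where $\psi=\psi(M,W)\in[0,1]$ satisfies $\mathbb E\{TW(1-\psi)\mid Z=0\}\ge0$.*

*(ii) Let $K=1$. Let $\underline a_Z$ be (7) evaluated at the intent-to-treat quantities*

$$\tau=\mathbb E(Y\mid Z=1)-\mathbb E(Y\mid Z=0),\qquad D(x)=\mathbb E\{(W-x)^+\mid Z=1\}-\mathbb E\{(W-x)^+\mid Z=0\}.$$

*In all three scenarios, the sharp lower bound on $\theta$ is $\underline a_Z/\mathbb P(Y=0\mid Z=0)$.*

The terms in $\psi$ disappear when $e(0)=0$. JL's lower bound is $\tau/\mathbb P(Y=0\mid Z=0)$, and $\underline a_Z\ge\tau$. Hence their finding that exposure data do not affect the lower bound survives the removal of MTR, and the bound itself can be strictly higher.

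## 4. The Local Persuasion Rate

Let $\theta_k^{\rm local}=\mathbb P_k\{Y(1)=1\mid Y(0)=0,\mathcal C\}$, assuming that the conditioning event has positive probability.

**Theorem 6.** *Suppose that Assumptions A and B hold.*

*(i) Under full observability, the identified set of the local rates is given by Theorem 1 applied to the compliers. If the compliers' gap $\Gamma$ is zero, then*

$$\theta_k^{\rm local}=\frac{\{\mathbb P_k(Y=1\mid Z=1)-\mathbb P_k(Y=1\mid Z=0)\}^+}{\mathbb P_k(Y=0,T=0\mid Z=0)-\mathbb P_k(Y=0,T=0\mid Z=1)}.$$

*(ii) Let $K=1$, and let $\mu_z$ be the distribution of $W$ given $Z=z$. Let $\kappa$ be the mass that the positive part of $\mu_0-\mu_1$ assigns to $[0,\infty)$. With two marginals, the sharp lower bound on the local rate is*

$$\frac{\underline a_Z}{\min\{\mathbb P(Y=0\mid Z=0),\ e(1)-e(0)-\kappa\}}.$$

*With unobserved exposure, it is $\underline a_Z/\mathbb P(Y=0\mid Z=0)$.*

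For a content that raises take-up, the ratio in part (i) is JL's formula for the local rate. Exposure data thus have a new use: they allow the analyst to compute the compliers' gap and so to check the formula.

## 5. Discussion

Under Assumption A, an experiment can verify the absence of backlash, refute it, or leave backlash within sharp bounds. The measure of DellaVigna and Kaplan (2007) is therefore subject to two opposing errors. JL showed that its treatment of noncompliance tends to inflate it. It also ignores backlash, and in the sharp design it can fall strictly below the identified set.

Our results suggest including a control arm and an arm for each content that the source could have delivered, including contents the persuader would rather not show. Similar average effects across observed groups, as documented by Coppock (2022), cannot rule out backlash within groups. A small $\Gamma$ can, up to the bound (4). With two unforeseen contents and purely Bayesian receivers, the weights need not be known in advance: they solve $\sum_k\pi_kG_{1k}(1)=G_0(1)$ whenever the two treated means differ.

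Two qualifications are important. First, valuations must be measured on a scale on which Assumption A holds, such as money under quasilinear utility. An ordinal rating is not enough. Second, Assumption A can be refuted but not confirmed, and it can fail if receivers misjudge the source. For a sensitivity analysis, one may allow an expected decline of at most $\delta$. Theorem 1 then holds, with the same proof, after $\delta\,\mathbb P\{W(0)\in S\}$ is added to the right side of (3).

Conservative inference is simple. Suppose that Assumption C holds, the weights are known, valuations lie in $[-1,1]$, and each of the $K+1$ arms has $n$ independent observations. Let $\epsilon=\sqrt{\log\{40(K+1)\}/(2n)}$. With probability at least 0.95, every empirical distribution function is uniformly within $\epsilon$ of the truth (Massart, 1990). On that event, each estimated $G$ is within $2\epsilon$ of its target, because $\int|\hat Q-Q|$ equals the area between the two distribution functions. Hence

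$$\Gamma\le\hat\Gamma:=\max_{|u-\hat y_0|\le\epsilon}\hat\Delta(u)+4\epsilon .$$

Given density bounds, (4) yields $b_k(b_k+\hat\tau_k-2\epsilon)\le f_k\hat\Gamma/\pi_k$. If $\Delta\equiv0$, then $\hat\Gamma\le8\epsilon$ on the same event. The confidence limit for backlash is then $O(n^{-1/2})$ when $\tau_k>0$ and $O(n^{-1/4})$ when $\tau_k=0$.

## 6. Numerical Examples

In both examples the design is sharp and $W(0)$ is uniform on $[-1,1]$. Let $1\le\sigma\le2$ and $\rho=(\sigma-1)/(2\sigma)$. Table 1 collects the results.

### 6.1 A Null Effect on Take-Up

Let $K=1$, and let $W(1)$ be uniform on $[-\sigma,\sigma]$. Take-up is 50% in both arms, and $D(0)=(\sigma-1)/4$. The constraint in (8) is $2\sigma a^2\le D(0)$.

The function $D$ is even, concave on $[0,1]$, and equal to $(\sigma-x)^2/(4\sigma)$ on $[1,\sigma]$. So (7) is the smallest $a$ with $\min_{x\ge0}\{D(x)+ax\}\ge D(0)/2$, which solves $\sigma a(1-a)=D(0)/2$. The identified set is

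$$1-\sqrt{1-\rho}\le\theta\le\sqrt\rho .$$

For $\sigma>1$ it excludes zero, which is the value that MTR would report.

### 6.2 Good News and Bad News

Let two unforeseen contents be equally likely, with $Q_{1k}(u)=\sigma(1\pm0.2-2u)$. Good news raises take-up to 60%, and $\Delta(u)=(\sigma-1)u(1-u)$. Linearity of demand gives

$$G_{1k}(h+n)-H_{1k}(h,n)=2\sigma n(y_{1k}-h).$$

For good news, $L_k(\cdot,a)$ is therefore a tent function with peak $2\sigma a(a-0.1)$ at $u=1/2$. Since $\Delta$ is concave, only the peak matters in (6). The sharp upper bound on the persuasion rate is $0.1+\sqrt{0.01+2\rho}$, and (4) holds with equality there.

The sharp lower bound is $0.2$. To check this, impose $a=0.1$ for good news and no restriction for bad news. The right side of (3) is then $\sum_k\pi_kG_{1k}(s+c)-\sigma(s-0.1)^+(1/2-c)$. The left side is at most $H_0(c,s)=G_0(s+c)-2s(1/2-c)$, which is no larger.

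**Table 1. Identified sets for the persuasion rate**

| Arms besides control | $\sigma$ | Under MTR | No restriction | Under Assumption A |
|---|---|---|---|---|
| Unrecorded content (Section 6.1) | 1.10 | 0 | [0, 1] | [0.023, 0.213] |
| Good news only | 1.00 | 0.2 | [0.2, 1] | [0.200, 0.558] |
| Good and bad news | 1.00 | 0.2 | [0.2, 1] | 0.200 |
| Good and bad news | 1.01 | 0.2 | [0.2, 1] | [0.200, 0.241] |
| Good and bad news | 1.10 | 0.2 | [0.2, 1] | [0.200, 0.418] |

*Notes:* The last four rows concern the persuasion rate of good news. The second row imposes Assumption A on the good-news arm alone and uses Theorem 4.

## 7. Conclusions

We have characterized what demand curves reveal about the persuasion rate when receivers learn rationally. Backlash can be bounded from both sides, and in a leading case the data show that there is none.

Several questions remain. We have not derived closed-form upper bounds for the two coarser data scenarios. With several ordered doses, our results apply to each pair of doses, but we do not characterize the set identified by all doses together. Unordered actions, whose valuations are vectors, are also outside the present analysis.

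## Appendix A. A Microeconomic Foundation for Assumption A

**Lemma A1.** *Assumption A holds if and only if there are $\sigma$-fields $\mathcal F_0\subseteq\mathcal F_1$, an integrable payoff $\omega$, and an integrable taste shift $\beta\ge0$ such that $V$ is $\mathcal F_0$-measurable, $M$ is $\mathcal F_1$-measurable, and*

$$W(0)=\mathbb E(\omega\mid\mathcal F_0),\qquad W(1)=\mathbb E(\omega\mid\mathcal F_1)+\beta .$$

*In this representation, $\beta=0$ almost surely if and only if $\mathbb EW(1)=\mathbb EW(0)$.*

*Proof.* The representation implies Assumption A by iterated expectations. Conversely, let $\mathcal F_0$ be generated by $(W(0),V)$ and $\mathcal F_1$ by $(W(0),V,M,W(1))$. Take $\beta=\mathbb E\{W(1)\mid\mathcal F_0\}-W(0)$ and $\omega=W(1)-\beta$. The last claim follows from $\mathbb E\beta=\mathbb EW(1)-\mathbb EW(0)$. ∎

When the two means are equal, every point of $\mathcal A$ is therefore generated by a purely Bayesian audience. The two components of $W(1)$ parallel the distinction between real information and hype in Johnson and Myatt (2006).

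In JL's model, $W(t)=q(t)U-\{1-q(t)\}$, where $q(t)$ is a belief and $U\ge0$ is a payoff. Their premise $q(1)\ge q(0)$ gives $W(1)\ge W(0)$, and hence Assumption A.

## Appendix B. An Extension to Finitely Many Prices

Consider the sharp design, and suppose that demand is known only at surcharges $x_1<\dots<x_J$, one of which is zero. Let $\underline W$ be the largest $x_j\le W(0)$, or $x_1-1$ if there is none. Let $\overline W$ be the smallest $x_j>W(1)$, when it exists.

**Theorem B1.** *Suppose that Assumption A holds.*

*(i) If $\mathbb P\{W(1)\ge x_J\}=0$, then the closure of the identified set of $(a_1,\dots,a_K)$ is the set that Theorem 1 assigns to $(\underline W,\overline W)$, with $Y(1)$ read as $1\{\overline W>0\}$.*

*(ii) If $\mathbb P_k\{W(1)\ge x_J\}>0$ for every $k$, then the closure is $\prod_kI_k$.*

A known upper limit on valuations can serve as $x_J$. Part (ii) with $J=1$ shows why data at a single price are not enough.

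## Appendix C. Proofs

### C.1 Two Lemmas

The first lemma is a standard rearrangement inequality. Fix $t$ and $k$, suppress them, and let $C(x)=\mathbb E(W-x)^+$.

**Lemma C1.** *We have*

$$H(h,n)=\inf_{x,w\ge0}\bigl\{C(x)+xh+C(-w)-C(0)-w(y+n)\bigr\}. \tag{C1}$$

*If an event $E$ has $\mathbb P(E,Y=1)=h$ and $\mathbb P(E,Y=0)=n$, then $\mathbb E(W1_E)\le H(h,n)$. For fixed $u$, the function $H(h,u-h)$ is nondecreasing in $h$ and equals $G(u)$ at $h=\min(u,y)$.*

*Proof.* On $\{Y=1\}$ we have $W1_E\le(W-x)^++x1_E$. On $\{Y=0\}$ we have $W1_E\le(W+w)^+-w1_E$. Taking expectations bounds $\mathbb E(W1_E)$ by the expression in braces.

Now take $W=Q(U)$ with $U$ uniform, and $E=\{U\in(0,h)\cup(y,y+n)\}$. Then $\mathbb E(W1_E)=H(h,n)$, and both inequalities are equalities at $x=Q(h)$ and $w=-Q(y+n)$. In the boundary cases, take $x=0$ if $h=y$ and $w=0$ if $n=0$; let $x\to\infty$ if $h=0$ and $w\to\infty$ if $n=1-y$. This proves the first two claims. The last follows from the signs of $Q$. ∎

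Fix the intervals $[l_k,r_k]$. Let $\Pi$ be the set of distributions of $(M,W(0),W(1))$ that have the given marginals and satisfy $a_k\in[l_k,r_k]$ for every $k$. Assumption A is not imposed on $\Pi$. Write $F(S)$ for the right side of (3).

**Lemma C2.** *For any Borel sets $S_1\subseteq\dots\subseteq S_m=\mathbb R$, there is an element of $\Pi$ under which $\mathbb E[W(1)1\{W(0)\in S_j\}]=F(S_j)$ for every $j$.*

*Proof.* We construct the distribution conditionally on each $M=k$ and suppress $k$. Let $\xi$ be an independent uniform variable, and let

$$R=\min\{j:W(0)\in S_j\}-\xi .$$

Then $R$ is continuously distributed, and $\{R\le j\}=\{W(0)\in S_j\}$ almost surely.

We repeatedly use the probability integral transform in the following form. If $\varphi(v)=\mathbb P(E,R\le v)$, then on the event $E$ the variable $\varphi(R)$ is distributed as Lebesgue measure on $[0,\mathbb P(E)]$. Moreover, on $E$ the events $\{R\le v\}$ and $\{\varphi(R)\le\varphi(v)\}$ agree almost surely.

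*Step 1: choose who acts.* Let $s(v)=\mathbb P\{R\le v,Y(0)=0\}$ and $c(v)=\mathbb P\{R\le v,Y(0)=1\}$. Call a receiver eligible if $Y(0)=0$ and $s(R)\le r$, or if $Y(0)=1$ and $c(R)\le y_1-l$. The probability of being eligible with $R\le v$ is

$$g(v)=\min\{s(v),r\}+\min\{c(v),\,y_1-l\}.$$

Because $[l,r]\subseteq I$, we have $r\le1-y_0$ and $0\le y_1-l\le y_0$. Hence $g(m)=r+y_1-l\ge y_1$.

Let $B$ be the event of being eligible with $g(R)\le y_1$. Then $\mathbb P(B,R\le v)=h(v):=\min\{y_1,g(v)\}$, and $\mathbb P(B)=y_1$. Eligibility gives $\mathbb P\{B,Y(0)=0\}\le r$ and $\mathbb P\{B,Y(0)=1\}\le y_1-l$. Therefore $\mathbb P\{B,Y(0)=0\}\in[l,r]$.

*Step 2: assign valuations.* Let $n(v)=s(v)+c(v)-h(v)$. This equals $\mathbb P(B^c,R\le v)$, so it lies in $[0,1-y_1]$. In particular, the arguments of $H_{1k}$ in (3) are always in its domain.

Put $U=h(R)$ on $B$ and $U=y_1+n(R)$ on $B^c$. Then $U$ is uniform, and $B=\{U<y_1\}$ almost surely. So $W(1)=Q_1(U)$ has the required distribution, and $Y(1)=1_B$. Finally, $\{R\le j\}$ agrees almost surely with $\{U\in(0,h(j))\cup(y_1,y_1+n(j))\}$. Thus $\mathbb E[W(1)1\{R\le j\}]=H_1(h(j),n(j))$. Averaging over $k$ completes the proof. ∎

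### C.2 Proof of Theorem 1

For $P\in\Pi$, let

$$\Phi_S(P)=\mathbb E_P[\{W(1)-W(0)\}1\{W(0)\in S\}].$$

Assumption A implies $\Phi_S(P)\ge0$ for all $S$. Conversely, these inequalities give Assumption A when $V$ is drawn independently. We must therefore decide when some $P\in\Pi$ satisfies all of them.

*Necessity.* Under any $P\in\Pi$, and given $M=k$, the receivers with $Y(1)=1$ have mass $y_{1k}$. At most $r_k$ of this mass has $Y(0)=0$, and at most $y_{1k}-l_k$ has $Y(0)=1$. Hence $\mathbb P_k\{W(0)\in S,Y(1)=1\}\le h_k$. Lemma C1 gives $\mathbb E_P[W(1)1\{W(0)\in S\}]\le F(S)$. So $\Phi_S(P)\ge0$ implies (3).

*Compactness.* The distributions with the given marginals form a convex and weakly compact set. On this set, the map

$$P\mapsto\mathbb E_P[1\{M=k\}f(W(0))g(W(1))]$$

is continuous for every bounded Borel $f$ and integrable $g$. To see this, replace $f$ and $g$ by bounded continuous functions $\tilde f$ and $\tilde g$. The error is at most $\|f\|_\infty\|g-\tilde g\|_1+\|\tilde g\|_\infty\|f-\tilde f\|_1$. It depends only on the marginals, and it can be made arbitrarily small by choosing $\tilde g$ first and then $\tilde f$.

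Therefore each $a_k$ and each $\Phi_S$ is continuous and affine in $P$. It follows that $\Pi$ and $\mathcal A$ are compact and convex. By Lemma C2, $\Pi$ is nonempty.

*Sufficiency.* Suppose that (3) holds. Take finitely many Borel sets $E_1,\dots,E_N$. The set $\{(\Phi_{E_i}(P))_{i\le N}:P\in\Pi\}$ is compact and convex. Suppose that it misses the nonnegative orthant. Strict separation then gives $\lambda_i\ge0$ such that $\sum_i\lambda_i\Phi_{E_i}(P)<0$ for every $P\in\Pi$.

Decomposing into upper level sets, write $\sum_i\lambda_i1_{E_i}=\sum_j\gamma_j1_{S_j}$, with $\gamma_j\ge0$ and $S_1\subseteq\dots\subseteq S_m=\mathbb R$. The distribution $P$ that Lemma C2 supplies for this chain satisfies

$$\sum_i\lambda_i\Phi_{E_i}(P)=\sum_j\gamma_j\Bigl(F(S_j)-\mathbb E[W(0)1\{W(0)\in S_j\}]\Bigr)\ge0,$$

which is a contradiction. Hence the closed sets $\{P\in\Pi:\Phi_S(P)\ge0\}$ have the finite intersection property. By compactness, they have a common element. ∎

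### C.3 Proof of Theorem 2

Apply (3) with $S=[0,\infty)$ and $l_k=r_k=a_k$. Its left side is $\sum_k\pi_kG_{0k}(y_{0k})$, and its right side is $\sum_k\pi_kH_{1k}(y_{1k}-a_k,b_k)$. Since $y_{0k}=y_{1k}-a_k+b_k$, we obtain

$$\Gamma\ge\sum_k\pi_k\int_0^{b_k}\{Q_{1k}(y_{1k}-a_k+v)-Q_{1k}(y_{1k}+v)\}\,dv .$$

The integrand is nonnegative, and it is strictly positive for $0<v<\min(a_k,b_k)$. So $\Gamma\ge0$, and $\Gamma=0$ forces $\min(a_k,b_k)=0$. This proves (i).

The density bound gives $Q_{1k}(u)-Q_{1k}(u')\ge(u'-u)/f_k$ for $u<u'$. The integrand is then at least $a_k/f_k$, which proves (ii). ∎

### C.4 Proof of Theorem 3

*Part (i).* Suppose that a distribution satisfying Assumption A has persuaded shares of at least $a$. Let $E$ be the event of belonging to the top fraction $u$ of baseline valuations, with ties broken by an independent draw. Then $E$ is independent of $M$, and

$$G_0(u)=\mathbb E\{W(0)1_E\}\le\mathbb E\{W(1)1_E\}.$$

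Since $\mathbb P_k\{E,Y(0)=0\}=(u-y_0)^+$, the probability $\mathbb P_k\{E,Y(1)=1\}$ is at most the number $h$ in (5). Lemma C1 now gives (6).

Conversely, suppose that (6) holds, and use the intervals $[a_k,\max I_k]$ in Theorem 1. If $\mathbb P\{W(0)\in S\}=u$, then $s_k+c_k=u$ and $s_k\ge(u-y_0)^+$. Thus $h_k=\min(u,\,y_{1k},\,y_{1k}-a_k+s_k)$ is at least the number $h$ in (5). By Lemma C1 and (6),

$$F(S)\ge\sum_k\pi_k\{G_{1k}(u)-L_k(u,a_k)\}\ge G_0(u)\ge\mathbb E[W(0)1\{W(0)\in S\}].$$

So (3) holds. The statement about a single coordinate follows because $L_j(\cdot,\min I_j)=0$ for every $j$.

*Part (ii).* Write $a=\tau_k+b$, so that $h=\min\{u,\,y_{1k},\,\max(u,y_0)-b\}$ in (5). For $u\in[y_0,y_{1k}]$ and $b>0$,

$$L_k(u,a)=\int_{u-b}^uQ_{1k}-\int_{y_{1k}}^{y_{1k}+b}Q_{1k}>0 .$$

By part (i), a zero of $\Delta$ in this interval forces $b=0$.

Suppose instead that there is no such zero. The function $\Delta$ is continuous, and it is nonnegative by part (i) applied to the vector $(\min I_j)_j$. So it is bounded away from zero on some interval $[y_0-\eta,y_{1k}+\eta]\subset(0,1)$ with $\eta>0$.

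For $0<b\le\eta$, we have $a\in I_k$, and $L_k(\cdot,a)$ vanishes outside that interval. Also, $h$ is within $b$ of $\min(u,y_{1k})$. Uniform continuity of $H_{1k}$ then gives $\sup_uL_k(u,\tau_k+b)\to0$ as $b\downarrow0$. Hence $\pi_kL_k(\cdot,\tau_k+b)\le\Delta$ for some $b>0$, and part (i) provides an element of $\mathcal A$ with $b_k>0$. ∎

### C.5 Proof of Theorem 4

By Theorem 1, $\mathcal A$ is a compact interval. It is nonempty because Assumption A holds. Let $C_t(x)=\mathbb E\{W(t)-x\}^+$.

*Validity of the lower bound.* Let $x,w>0$. Conditional Jensen's inequality, applied on $\{Y(0)=1\}$ and on $\{Y(0)=0\}$ respectively, gives

$$\mathbb E[\{W(1)-x\}^+\{1-Y(0)\}]\le D(x),$$

$$\mathbb E[\{W(1)+w\}^+Y(0)]\le D(-w)+C_0(0)+wy_0 .$$

Use $z^+\ge zY(1)$ on both left sides and add the results:

$$C_1(0)-xa+w(y_1-a)\le D(x)+D(-w)+C_0(0)+wy_0 .$$

Rearranging and taking the supremum gives $a\ge\underline a$.

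*Attainment of the lower bound.* Since $D$ is bounded, letting $x\to\infty$ or $w\to\infty$ in (7) gives $\underline a\ge\max(0,\tau)$. Together with the previous step, this shows that $\underline a\in I$.

Use the interval $[\min I,\underline a]$ in Theorem 1, so that $h=\min(y_1,\,s+c,\,\underline a+c)$. If $h=\min(y_1,s+c)$, then (3) coincides with the inequality for the full interval $I$, which holds because $\mathcal A$ is nonempty.

Otherwise $h=\underline a+c$. By Lemma C1, it then suffices to show that $H_1(c+\underline a,\,s-\underline a)\ge H_0(c,s)$. At any $(x,w)$, the difference between the corresponding expressions in (C1) is

$$D(x)+D(-w)-D(0)-\tau w+\underline a(x+w).$$

This is nonnegative for all $x,w\ge0$, by (7) and continuity. So (3) holds, and $\underline a\in\mathcal A$.

*The upper bound.* Assumption C is automatic when $K=1$. Fix $a\in I$, put $b=a-\tau$, and let $\phi(u)=\Delta(u)-L(u,a)$. By Theorem 3(i), $a\le\max\mathcal A$ if and only if $\phi\ge0$. There are three regions:

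- Outside $[y_1-a,\,y_0+a]$, we have $\phi=\Delta\ge0$.
- On $(y_1-a,\,y_0)$, we have $h=y_1-a$, so $\phi'(u)=Q_1(u+a)-Q_0(u)\le0$ almost everywhere.
- On $(y_0,\,y_0+a)$, we have $h=u-b$, so $\phi'(u)=Q_1(u-b)-Q_0(u)\ge0$ almost everywhere.

Since $\phi$ is absolutely continuous, it is nonnegative if and only if $\phi(y_0)\ge0$. Finally, $\phi(y_0)=D(0)-\int_{y_1-a}^{y_0+a}|Q_1|$, which gives (8). ∎

### C.6 Proof of Theorem 5

The compliers, the never-takers ($V>e(1)$) and the always-takers ($V\le e(0)$) are determined by $V$. So $\mathbb E\{W(1)\mid W(0)\}\ge W(0)$ holds within each group. Conversely, any three distributions with this property form a model satisfying Assumptions A and B: draw $V$ uniformly from the group's interval, and draw $Z$ independently.

Full observability fixes both marginals for the compliers, the distribution of $(M,W(0))$ for the never-takers, and that of $(M,W(1))$ for the always-takers. It imposes nothing else.

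Given $M=k$, let $\alpha$, $\alpha_N$ and $\alpha_A$ be the persuaded masses in the three groups. Let $n_A$ be the mass of always-takers with $Y(0)=0$. Then

$$\theta_k=\frac{\alpha+\alpha_N+\alpha_A}{\mathbb P_k(Y=0,T=0\mid Z=0)+n_A}.$$

For the lower bound, let $q=\mathbb P_k(Y=0\mid Z=0)$. We have $\alpha_k^L\le q$ and $n_A\le\alpha_A+\mathbb P_k(Y=0,T=1\mid Z=0)$. Therefore

$$\theta_k\ge\frac{\alpha_k^L+\alpha_A}{q+\alpha_A}\ge\frac{\alpha_k^L}{q}.$$

Equality holds when $\alpha=\alpha_k^L$ and $W(1)=W(0)$ outside $\mathcal C$.

For the upper bound, $\alpha_N\le\mathbb P_k(Y=0,T=0\mid Z=1)$, with equality when never-takers have $W(1)=W(0)^+$. For always-takers, let $\psi$ be the probability of $Y(0)=0$ given $(M,W(1))$. Then $\alpha_A=\mathbb E_k(TY\psi\mid Z=0)$ and $n_A=\mathbb E_k(T\psi\mid Z=0)$.

Assumption A requires always-takers with $Y(0)=1$ to have a nonnegative mean of $W(1)$. This is the stated constraint on $\psi$. Every $\psi$ satisfying it is attained by setting $W(0)=\min\{W(1),-1\}$ with probability $\psi$, and $W(0)=0$ otherwise. This proves (i).

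For (ii), the intent-to-treat pair $(\tau,D)$ is $e(1)-e(0)$ times the compliers' pair. Since (7) is homogeneous of degree one in this pair, Theorem 4 gives $\alpha^L=\underline a_Z$. The lower bound in (i) thus depends only on the distribution of $(W,Z)$. It is attained by a model that matches the full distribution, so it is sharp in every scenario. ∎

### C.7 Proof of Theorem 6

Part (i) follows from the first two paragraphs of Section C.6, together with Theorems 1 and 2.

For (ii), let $d=e(1)-e(0)$. The compliers' unnormalized marginals are $\mu_0-\gamma$ and $\mu_1-\gamma$, where $\gamma$ is the contribution of the other two groups. The measure $\gamma$ has mass $1-d$ and lies below both $\mu_0$ and $\mu_1$.

Every such $\gamma$ is feasible. Split it proportionally between always-takers and never-takers, with $W(1)=W(0)$. The compliers' function $D$ does not depend on $\gamma$, so it is nonnegative. Since $G_t(u)=\inf_x\{C_t(x)+xu\}$, the compliers have $G_1\ge G_0$, and their identified set is nonempty by Theorem 1. By Theorem 4, their smallest persuaded mass is $\underline a_Z$.

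It remains to maximize the denominator $(\mu_0-\gamma)(-\infty,0)$. The measure $\mu_0-\gamma$ can be any measure of mass $d$ between $(\mu_0-\mu_1)^+$ and $\mu_0$. The maximum is therefore $\min\{\mu_0(-\infty,0),\,d-\kappa\}$. With unobserved exposure we may take $d=1$, and the maximum becomes $\mu_0(-\infty,0)$. ∎

### C.8 Proof of Theorem B1

*Part (i).* The proof of Theorem 1 is unchanged if exposed receivers with valuation zero do not act, so it applies to $(\underline W,\overline W)$. Rounding preserves both potential actions. Under Assumption A, it also gives $\mathbb E(\overline W\mid\underline W)>\underline W$ at each of the finitely many values of $\underline W$. The identified set is therefore contained in the stated compact set.

Conversely, take a joint distribution of $(M,\underline W,\overline W)$ with the required marginals and $\mathbb E(\overline W\mid\underline W)\ge\underline W$. Mix it with a small positive weight on the rounded true distribution. All the inequalities become strict. For small $\eta>0$, the pair $W(0)=\underline W$ and $W(1)=\overline W-\eta$ then satisfies Assumption A and reproduces the data. Letting the mixing weight tend to zero proves (i).

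*Part (ii).* The surcharges divide the real line into finitely many cells. Any $a\in\prod_kI_k$ is generated by some joint distribution of $M$ and the two cells. Mix it with a small positive weight on the distribution under which the cells are independent given $M$. Every baseline cell of positive probability then leads to $[x_J,\infty)$ with positive probability.

Place the valuations at fixed points of their cells, except that $W(1)=N$ on the top cell. Assumption A holds for large $N$. Letting the mixing weight tend to zero proves (ii). ∎

## References

Augenblick, N., and M. Rabin (2021): "Belief Movement, Uncertainty Reduction, and Rational Updating," *Quarterly Journal of Economics*, 136, 933–985.

Bail, C. A., et al. (2018): "Exposure to Opposing Views on Social Media Can Increase Political Polarization," *Proceedings of the National Academy of Sciences*, 115, 9216–9221.

Beiglböck, M., and N. Juillet (2016): "On a Problem of Optimal Transport under Marginal Martingale Constraints," *Annals of Probability*, 44, 42–106.

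Bertrand, M., D. Karlan, S. Mullainathan, E. Shafir, and J. Zinman (2010): "What's Advertising Content Worth? Evidence from a Consumer Credit Marketing Field Experiment," *Quarterly Journal of Economics*, 125, 263–306.

Border, K. C. (1991): "Implementation of Reduced Form Auctions: A Geometric Approach," *Econometrica*, 59, 1175–1187.

Che, Y.-K., J. Kim, and K. Mierendorff (2013): "Generalized Reduced-Form Auctions: A Network-Flow Approach," *Econometrica*, 81, 2487–2520.

Chen, Y., and D. Y. Yang (2019): "The Impact of Media Censorship: 1984 or Brave New World?" *American Economic Review*, 109, 2294–2332.

Cheung, K. C. (2010): "Characterizing a Comonotonic Random Vector by the Distribution of the Sum of Its Components," *Insurance: Mathematics and Economics*, 47, 130–136.

Coppock, A. (2022): *Persuasion in Parallel*. University of Chicago Press.

DellaVigna, S., and M. Gentzkow (2010): "Persuasion: Empirical Evidence," *Annual Review of Economics*, 2, 643–669.

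DellaVigna, S., and E. Kaplan (2007): "The Fox News Effect: Media Bias and Voting," *Quarterly Journal of Economics*, 122, 1187–1234.

Edmonds, J. (1970): "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications*, 69–87. Gordon and Breach.

Frandsen, B. R., and L. J. Lefgren (2021): "Partial Identification of the Distribution of Treatment Effects with an Application to the Knowledge Is Power Program (KIPP)," *Quantitative Economics*, 12, 143–171.

Heckman, J. J., J. Smith, and N. Clements (1997): "Making the Most Out of Programme Evaluations and Social Experiments," *Review of Economic Studies*, 64, 487–535.

Hobson, D., and M. Klimmek (2015): "Robust Price Bounds for the Forward Starting Straddle," *Finance and Stochastics*, 19, 189–214. Section numbers refer to arXiv:1304.2141.

Hovland, C. I., A. A. Lumsdaine, and F. D. Sheffield (1949): *Experiments on Mass Communication*. Princeton University Press.

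Imbens, G. W., and D. B. Rubin (1997): "Estimating Outcome Distributions for Compliers in Instrumental Variables Models," *Review of Economic Studies*, 64, 555–574.

Ji, W., L. Lei, and A. Spector (2023): "Model-Agnostic Covariate-Assisted Inference on Partially Identified Causal Effects," arXiv:2310.08115.

Johnson, J. P., and D. P. Myatt (2006): "On the Simple Economics of Advertising, Marketing, and Product Design," *American Economic Review*, 96, 756–784.

Jun, S. J., and S. Lee (2023): "Identifying the Effect of Persuasion," *Journal of Political Economy*, 131, 2032–2058.

Jun, S. J., and S. Lee (2026): "Bounding the Effect of Persuasion with Monotonicity Assumptions: Reassessing the Impact of TV Debates," arXiv:2503.06046.

Kaji, T., and J. Cao (2025): "Assessing Heterogeneity of Treatment Effects," arXiv:2306.15048.

Kamenica, E., and M. Gentzkow (2011): "Bayesian Persuasion," *American Economic Review*, 101, 2590–2615.

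Kolotilin, A., T. Mylovanov, A. Zapechelnyuk, and M. Li (2017): "Persuasion of a Privately Informed Receiver," *Econometrica*, 85, 1949–1964.

Lu, J. (2016): "Random Choice and Private Information," *Econometrica*, 84, 1983–2027.

Massart, P. (1990): "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability*, 18, 1269–1283.

Strassen, V. (1965): "The Existence of Probability Measures with Given Marginals," *Annals of Mathematical Statistics*, 36, 423–439.

Tian, J., and J. Pearl (2000): "Probabilities of Causation: Bounds and Identification," *Annals of Mathematics and Artificial Intelligence*, 28, 287–313.
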